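# The Exact Minimax Regret of Bandits with Many Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading constant of the minimax regret for adversarial bandits with multiple plays, where a learner chooses $m$ of $K$ arms in each of $T$ rounds and sees only their rewards. When $m$, $K/m$ and $mT/K$ tend to infinity, at any relative rates, the minimax regret against an oblivious adversary is $(1+o(1))\sqrt{mKT/2}$. It was previously known only up to a constant factor. The optimal algorithm reduces the problem to $K$ one-armed problems sharing a single price, and takes $O(K)$ time per round.

Against an adaptive adversary, the minimax pseudo-regret is $(1+o(1))\sqrt{mKT}$. Thus no analysis that also covers adaptive adversaries, such as the usual analysis of mirror descent, can reach the oblivious constant.

## 1 Introduction

This paper asks exactly how much reward a learner must give up when it picks several options at a time and sees the payoffs of only those it picked.

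A news site, for instance, has room for $m$ of its $K$ stories on the front page. It records which displayed stories are read and learns nothing about the rest. Tastes may change arbitrarily, and every slot spent testing a story is taken from one already known to be popular.

When all payoffs are visible, questions of this kind have sharp answers. The minimax regret for choosing one of $K$ experts is asymptotically $\sqrt{(T\ln K)/2}$ [6], and an adversary gains nothing by reacting to the learner [7, Section 4.1]. For the front page problem, the order of growth has long been known, but the leading constant has not. We find it when the number of slots is large and is a small fraction of the number of options.

### Problem Definition

In each round $t=1,\dots,T$:

1. The adversary sets a hidden reward vector $r_t\in[0,1]^K$.
2. The learner chooses a set $A_t$ of $m$ arms, possibly at random.
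3. The learner sees $r_{t,i}$ for each $i\in A_t$ and earns their sum.

The *regret*, also called pseudo-regret, is

$$\max_{|A|=m}\ \mathbf E\sum_{t=1}^T\Big(\sum_{i\in A}r_{t,i}-\sum_{i\in A_t}r_{t,i}\Big).$$

An *oblivious* adversary fixes the whole reward table before play. An *adaptive* adversary may draw $r_t$ at random, depending on earlier plays and rewards. Write $R_{\rm obl}$ and $R_{\rm ad}$ for the two minimax regrets. We study them along any sequence of triples $(K,m,T)$ with

$$m\to\infty,\qquad K/m\to\infty,\qquad mT/K\to\infty. \tag{1}$$

The last condition says that there is time to try each arm many times.

### Existing Approaches

The standard approach feeds importance weighted reward estimates to a full information algorithm. With exponential weights, this gives regret $O(\sqrt{mKT\ln(K/m)})$ [14, 20], extending Exp3 [3]. Audibert, Bubeck and Lugosi [2] remove the logarithm using the regularizer of [1], and obtain $2\sqrt{2mKT}$. A lower bound of order $\sqrt{mKT}$, with a small constant, is given in [16].

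Centering the rewards at $1/2$ before importance weighting saves a factor of two. Beygelzimer and Langford [5] showed this for reductions to binary classification. Zimmert and Lattimore [23] used centering to get $\sqrt{2KT}+48K$ for $m=1$, matching the leading term of [17].

Mirror descent analyses bound the regret one round at a time, so they apply equally to adaptive adversaries. We will see that this generality costs a factor of at least $\sqrt2$.

### Results

Our main result is that, under (1),

$$R_{\rm obl}=(1+o(1))\sqrt{mKT/2}.$$

The upper bound, a factor of four below that of [2], is attained by an algorithm we call Market. Each arm has a bidder that decides how often to buy it at a common price. Section 3 treats a single bidder. It keeps a bankroll, receives a small steady income, and bids roughly in proportion to its wealth.

Such a bidder is often nearly broke, and an adversary who knew when could exploit it. An oblivious adversary does not know. The difficulty is that the price reacts to the bidders, so each of them faces an adaptive environment after all. Section 4 shows that one common price cannot exploit many bidders at once, however long the horizon.

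Section 5 proves the matching lower bound. Section 6 shows that $R_{\rm ad}=(1+o(1))\sqrt{mKT}$.

### Related Work

Decoupling arms with a price goes back to Whittle [21]. The trade-off a bidder faces, between its regrets to two different choices, was studied up to constant or logarithmic factors by Lattimore [15].

Our wealth update is linear, as in Prod [8] and its bandit versions [24], and the income resembles fixed share [12]. Birth and death urns for clinical trials [13] have similar dynamics. Our potential is built from the Laplace transform of Feller's branching diffusion with immigration [9].

Oblivious and adaptive adversaries are known to differ for switching regret with an unknown number of switches [19, 22]. The gap shown here is for a fixed comparator. The problem in which only the sum of the $m$ rewards is observed is different; see [4].

## 2 Basic Definitions

This section fixes notation and records two tools. Let

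$$\rho=m/K,\qquad c=\sqrt{T/(8\rho)},$$

so that $2mc=\sqrt{mKT/2}$. Condition (1) gives

$$T=8\rho c^2,\qquad \sqrt T=o(c),\qquad c=o(T),\qquad \rho c\to\infty. \tag{2}$$

Fix $\varepsilon\in(0,1/5]$. A *constant* may depend on $\varepsilon$ and nothing else. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over rewards, arms, rounds and histories. Statements are asserted from some point of the sequence (1) onward.

The first tool selects arms with prescribed probabilities. Given a vector in $[0,1]^n$ with an integer sum, *dependent rounding* [10] produces, in linear time, a random vector in $\{0,1\}^n$. The output has the given vector as its mean, always has the same sum, and has nonpositive covariance between distinct coordinates.

**Lemma 2.1 (Rounding).** *Given $\pi\in[0,1]^K$ with $\sum_i\pi_i\le m$, one can draw $I\in\{0,1\}^K$ with mean $\pi$ and $\sum_iI_i\le m$, such that for all $a\in\mathbb R^K$,*

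$$\operatorname{Var}\Big(\sum_ia_iI_i\Big)\le2\sum_i\operatorname{Var}(a_iI_i).$$

**Proof.** Add a dummy coordinate, with coefficient zero, to raise the sum to its ceiling. Apply dependent rounding. Since the sum is fixed and the covariances are nonpositive, $\sum_{j\ne i}|\operatorname{Cov}(I_i,I_j)|=\operatorname{Var}(I_i)$. Now use $|a_ia_j|\le(a_i^2+a_j^2)/2$. ∎

The second tool says that averages of monotone vectors form a small set, even when each term is monotone in a different order.

**Lemma 2.2 (Covering).** *Fix $T$ orderings of $m$ coordinates. Let $\mathcal V_t$ consist of the vectors in $[0,1]^m$ that are nonincreasing in the $t$-th ordering, and let*

$$\mathcal V=\Big\{\tfrac1T\textstyle\sum_tv_t:\ v_t\in\mathcal V_t\Big\}.$$

*For every $\gamma>0$, there is a subset of $\mathcal V$ with at most $\exp(C/\gamma^2)$ points that comes within Euclidean distance $\gamma\sqrt m$ of every point of $\mathcal V$. Here $C$ is universal.*

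**Proof.** Let $Z$ be a standard Gaussian vector. The extreme points of $\mathcal V_t$ are the indicators of initial segments, so $\sup_{v\in\mathcal V_t}\langle Z,v\rangle$ is the maximum of an $m$-step Gaussian walk. Its mean is at most $2\sqrt m$ by Doob's inequality. Averaging over $t$ gives $\mathbf E\sup_{v\in\mathcal V}\langle Z,v\rangle\le2\sqrt m$.

Sudakov's inequality [18, Theorem 3.18] says that if a set has $n$ points at pairwise distance at least $\Delta$, this expected supremum is at least a universal multiple of $\Delta\sqrt{\ln n}$. Apply it to a maximal $\gamma\sqrt m$-separated subset. ∎

## 3 The One-Armed Case

Here a *bidder* faces a binary choice: buy one arm at a given price, or pass. Fix a constant $\Lambda\ge1$. In round $t$:

1. The bidder announces $p_t\in(0,1]$.
2. The environment, which may depend on everything so far, sets a ration $s_t\in(0,1]$, a price $\lambda_t\in[0,\Lambda]$ and a reward $r_t\in[0,1]$.
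3. An indicator $I_t$ is drawn with mean $s_tp_t$. The bidder sees $s_t$, $\lambda_t$, $I_t$ and $I_tr_t$.

Let $\mathbf E_t$ denote expectation given everything before the draw in round $t$. Define the *surplus* and its estimate by

$$d_t=s_t(r_t-\lambda_t),\qquad \hat d_t=s_t\big(\tfrac12-\lambda_t\big)+\frac{I_t}{p_t}\big(r_t-\tfrac12\big).$$

Then $\mathbf E_t\hat d_t=d_t$, and

$$|d_t|\le\Lambda,\qquad|\hat d_t|\le\Lambda+\frac1{2p_t},\qquad|\hat d_t-d_t|\le\frac1{2p_t},\qquad\operatorname{Var}_t(\hat d_t)\le\frac1{4p_t}. \tag{3}$$

The factor $1/4$ in the variance comes from the offset of $1/2$, as in [5, 23].

A bidder has two regrets, one against never buying and one against always buying:

$$\operatorname{cost}=-\mathbf E\sum_tp_td_t,\qquad\operatorname{miss}=\mathbf E\sum_t(1-p_t)d_t.$$

We aim for a cost of $\rho c$ and a miss of $c$.

### 3.1 The Algorithms

The first bidder, Cautious, is safe in every environment. Let $\beta_t=\varepsilon T+(1+\varepsilon)(T-t)/4$.

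> **Algorithm 1: Cautious** (initial wealth $w\ge2/\varepsilon$)
>
> Set $W_0=w$. In each round $t$:
> 1. Bid $p_t=W_{t-1}^2/(W_{t-1}^2+\beta_t)$.
> 2. Set $W_t=\max\{2/\varepsilon,\ W_{t-1}+p_t\hat d_t\}$.

The second bidder, Bankroll, gives the optimal constant. It calls Cautious only if its arm falls far behind. Choose constants $L\ge1$ and $B>6/\varepsilon$ large enough that

$$2^{1/L}+\frac{7+\ln(1+8L/\varepsilon)}L\le1+\varepsilon,\qquad 2e\sqrt{2B/\varepsilon}\,\exp\Big(-\frac{B-6/\varepsilon}{\sqrt{2B/\varepsilon}}\Big)\le\varepsilon. \tag{4}$$

The income, learning rate, minimum bid and initial wealth are

$$\theta=\frac1{8c},\qquad\eta=\frac Lc,\qquad p_0=\frac{\varepsilon\rho}B,\qquad w=\varepsilon\rho c.$$

By (2), we have $\theta T=\rho c$, $\eta^2T\to0$, $\eta T\to\infty$ and $\eta/p_0\to0$.

> **Algorithm 2: Bankroll**
>
> Set $W_0=w$ and $\hat X_0=0$. In each round $t$:
> 1. Let $u_t=\eta W_{t-1}+W_{t-1}^2/T$ and $g_t=u_t/(1+u_t)$.
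> 2. Bid $p_t=p_0+(1-p_0)g_t$.
> 3. Set $W_t=W_{t-1}+g_t\hat d_t+\theta$ and $\hat X_t=\hat X_{t-1}+\hat d_t$.
> 4. If $\hat X_t\le-Bc$, play all remaining rounds with Cautious, started from wealth $w$.

### 3.2 Regret Analysis

**Theorem 3.1 (Cautious Regret).** *In every environment, Cautious satisfies*

$$\operatorname{cost}\le w+O(1),\qquad\operatorname{miss}\le\frac{(1+5\varepsilon)T}{4w}+O(\sqrt T).$$

*If it is started at a stopping time, the same bounds hold for the remaining rounds, conditionally on the past.*

**Proof.** Write $W=W_{t-1}$, $p=p_t$ and $\Delta=p\hat d_t$. We have $p/W\le1/(2\sqrt{\beta_t})=O(1/\sqrt T)$, so $|\Delta|\le\Lambda p+1/2\le\varepsilon W/2$. Therefore

$$\frac1{W_t}\le\frac1{W+\Delta}\le\frac1W-\frac\Delta{W^2}+(1+\varepsilon)\frac{\Delta^2}{W^3}.$$

Now $\mathbf E_t\Delta=pd_t$, $\mathbf E_t\Delta^2\le p/4+\Lambda^2p^2$ and $\beta_tp/W^2=1-p$. Since $\beta_{t-1}=\beta_t+(1+\varepsilon)/4$,

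$$\mathbf E_t\frac{\beta_t}{W_t}\le\frac{\beta_{t-1}}{W_{t-1}}-(1-p_t)d_t+O(1/\sqrt T).$$

Summing over $t$ bounds the miss.

Wealth is positive, so the cost is at most $w$ plus the expected total added by the maximum in step 2. An addition occurs only when $W\le4/\varepsilon$, in which case $p=O(1/T)$. Its conditional mean is at most $\mathbf E_t|\Delta|\le2\Lambda p$, so the expected total is $O(1)$.

Both arguments apply from any starting round, since $\beta_t\le\beta_0$. ∎

We turn to Bankroll. Let $\tau$ be the round in which step 4 triggers, with $\tau=\infty$ if it never does. Put

$$X_t=\sum_{n\le t}d_n,\qquad N^*=\max_{t\le\tau\wedge T}|\hat X_t-X_t|.$$

We first record two estimates. In any round up to $\tau$, with $W=W_{t-1}$,

$$\frac{g_t}W\le\eta+\frac1{2\sqrt T}\le\frac1{\sqrt T},\qquad\frac{g_t}{p_tW}\le\max\Big\{\frac1{\eta T},\frac{2\eta}{p_0}\Big\}.$$

For the second bound, use $p_t\ge g_t$ when $W\ge\eta T$, and $g_t\le2\eta W$ otherwise. By (3),

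$$|g_t\hat d_t|=o(W_{t-1}). \tag{5}$$

In particular, wealth stays positive.

Next, $\hat X_t-X_t$ stopped at $\tau\wedge T$ is a martingale. Its total conditional variance is at most $V=T/(4p_0)=2Bc^2/\varepsilon$, and its increments are at most $1/(2p_0)\le\sqrt V$ in size. Using $e^x\le1+x+x^2$ for $|x|\le1$ and the maximal inequality for nonnegative supermartingales,

$$\mathbf{Pr}[N^*\ge x\sqrt V]\le2e^{1-x}\qquad(x\ge0). \tag{6}$$

**Lemma 3.2 (Bankroll Regret).** *In every environment, Bankroll satisfies*

$$\operatorname{cost}\le(1+3\varepsilon+o(1))\rho c,$$

$$\operatorname{miss}\le\mathbf E\big[(X_T-W_T)_+\mathbf 1(\tau>T)\big]+(\varepsilon+o(1))c.$$

**Proof.** By optional stopping,

$$\mathbf E\sum_{t\le\tau\wedge T}g_td_t\ge\mathbf EW_{\tau\wedge T}-w-\theta T=\mathbf EW_{\tau\wedge T}-(1+\varepsilon)\rho c. \tag{7}$$

So the part $(1-p_0)g_t$ of the bid costs at most $(1+\varepsilon)\rho c$. The part $p_0$ costs

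$$-p_0\mathbf E\hat X_{\tau\wedge T}\le p_0\Big(Bc+\Lambda+\frac1{2p_0}\Big)=\varepsilon\rho c+O(1).$$

The rounds after $\tau$ cost at most $\varepsilon\rho c+O(1)$ by Theorem 3.1. This proves the first bound.

Up to round $\tau$, we have $1-p_t=(1-p_0)(1-g_t)$. After it, Theorem 3.1 bounds the conditional miss by $4c/\varepsilon+o(c)\le(1-p_0)6c/\varepsilon$. Using (7), $W_\tau>0$ and $\rho c=o(c)$,

$$\operatorname{miss}\le(1-p_0)\,\mathbf E\big[(X_T-W_T)\mathbf 1(\tau>T)+(X_\tau+6c/\varepsilon)\mathbf 1(\tau\le T)\big]+o(c).$$

When $\tau\le T$, we have $X_\tau\le N^*-Bc$. Integrating (6) and using (4) gives $\mathbf E(N^*-(B-6/\varepsilon)c)_+\le\varepsilon c$, which proves the second bound. ∎

It remains to control $X_T-W_T$. For $t\le\tau\wedge T$, define

$$\chi(W)=\eta W+\ln\frac W{W+\eta T},\qquad\xi_t=\chi(W_t)-\eta X_t+\frac tT,$$

$$z_t=e^{\xi_t},\qquad h_t=\frac{e^{t/T-\eta X_t}}{8T}.$$

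A large value of $X_T-W_T$ forces $z_T$ to be small. Informally, the next lemma says that each step of $z_t$ has drift at least $h_t/L$ and variance at most $2z_th_t$. These are the drift and variance of a branching diffusion with immigration, run on the *clock* $\sum_th_t$.

**Lemma 3.3 (Drift).** *In every environment:*

*(a) The variable $\ell^*=\max_{t\le\tau\wedge T}(\xi_0-\xi_t)$ satisfies $\mathbf E(\ell^*)^2\le C_1$, for a constant $C_1$ that does not depend on $\Lambda$.*

*(b) Suppose $t<\tau\wedge T$ and $h_t/z_t=O(1/T)$. Let $\Delta=\xi_{t+1}-\xi_t$ and $\nu=\eta^2\operatorname{Var}_{t+1}(\hat d_{t+1})$. Then $|\Delta|=o(1)$, and*

$$\mathbf E_{t+1}\Delta\ge\frac{h_t}{Lz_t}-\frac\nu2,\qquad\mathbf E_{t+1}\Delta^2=\nu+o(1/T),\qquad\nu\le\frac{2h_t}{z_t}+o(1/T).$$

**Proof.** Fix $t<\tau\wedge T$. Write $W=W_t$ and $q=W/(W+\eta T)$, and let $u,g,p,d,\hat d$ refer to round $t+1$. Since $(1-q)/W=\eta/u$,

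$$\chi'(W)=\eta+\frac\eta u=\frac\eta g,\qquad\chi''(W)=-\frac{1-q^2}{W^2}=-\frac{\eta T(2W+\eta T)}{W^2(W+\eta T)^2}.$$

Multiplying $W$ by $1+o(1)$ changes each derivative by a factor $1+o(1)$. Put $\kappa=-g^2\chi''(W)$. By (5) and Taylor's theorem,

$$\chi(W+g\hat d)-\chi(W)=\eta\hat d-\big(\tfrac12+o(1)\big)\kappa\hat d^{\,2}. \tag{8}$$

From $1-q^2=(1-q)^2+2q(1-q)$ and $g\le u$,

$$\kappa\le\eta^2+\frac{2\eta g}{W+\eta T}.$$

The last term is at most $2g/T$, and also at most $2\eta/\sqrt T$. The first bound and (3) give $\kappa\operatorname{Var}_{t+1}(\hat d)\le\nu+1/(2T)$. The second gives $\kappa d^2=o(1/T)$. Hence

$$\mathbf E_{t+1}\kappa\hat d^{\,2}\le\nu+\frac{1+o(1)}{2T},\qquad\kappa\hat d^{\,2}\le\Big(\frac{g\hat d}W\Big)^2=o(1),\qquad\nu\le\frac{\eta^2}{4p_0}=\frac{2L^2B}{\varepsilon T}. \tag{9}$$

*Part (a).* The income can only increase $\chi$, so (8) gives $\ell^*\le\eta N^*+\sum\kappa\hat d^{\,2}$, summed over rounds up to $\tau\wedge T$. Doob's inequality gives $\mathbf E(\eta N^*)^2\le8L^2B/\varepsilon$. By (9), the summands lie in $[0,1]$ and have conditional means at most $C_0/T$, where $C_0=1+2L^2B/\varepsilon$. Their sum therefore has second moment at most $C_0+C_0^2$.

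*Part (b).* We compare

$$b=\frac{\eta^2}{8u}=\frac{(1-q)^2}{8Tq}\qquad\text{with}\qquad\frac{h_t}{z_t}=\frac{e^{-\eta W}}{8Tq}.$$

If $\eta W\le1$, then $e^{\eta W}\le1+2\eta W\le1+W/(\eta T)=1/(1-q)$, so $b\le h_t/z_t$. If $\eta W>1$, then $u>1$ and $b\le\eta^2/8=o(1/T)$. In the other direction, $(1-q)^2\ge e^{-\eta W}-2q$. Thus

$$\frac{h_t}{z_t}-\frac1{4T}\le b\le\frac{h_t}{z_t}+o(1/T). \tag{10}$$

The claim about $\nu$ follows, since $\nu\le\eta^2/(4g)=2b+\eta^2/4$.

By hypothesis and (10), $b=O(1/T)$. Hence

$$\frac\theta W=\frac{1-q}{8LTq}\le b+\frac1T=o(1).$$

Adding the income therefore raises $\chi$ by $(1+o(1))\theta\eta/g=b/L+o(1/T)$. Together with (8),

$$\Delta=\eta(\hat d-d)-\big(\tfrac12+o(1)\big)\kappa\hat d^{\,2}+\frac bL+\frac{1+o(1)}T.$$

Every term is $o(1)$. The first has conditional mean zero and second moment $\nu=O(1/T)$. By (9), the others have second moment $o(1/T)$, so $\mathbf E_{t+1}\Delta^2=\nu+o(1/T)$. Finally, (9) and (10) give

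$$\mathbf E_{t+1}\Delta\ge\frac{h_t}{Lz_t}-\frac\nu2+\frac{1-\frac14-\frac1{4L}-o(1)}T,$$

and the last term is positive. ∎

## 4 The Market Reduction

We now combine $K$ bidders, one per arm. A second subscript $i$ marks quantities belonging to bidder $i$.

### 4.1 The Market Algorithm

Arms are free when the total bid fits in the $m$ slots. Otherwise the price is high and all bids are scaled down.

> **Algorithm 3: Market** (price level $\Lambda\ge1$, bidders $1,\dots,K$)
>
> In each round $t$:
> 1. Collect the bids $p_{t,1},\dots,p_{t,K}$.
> 2. If $\sum_ip_{t,i}\le m$, set $\lambda_t=0$ and $s_t=1$. Otherwise set $\lambda_t=\Lambda$ and $s_t=m/\sum_ip_{t,i}$.
> 3. Draw indicators $I_{t,i}$ with means $s_tp_{t,i}$, using Lemma 2.1.
> 4. Play the arms with $I_{t,i}=1$, filling any spare slots arbitrarily.
> 5. Give bidder $i$ the values $s_t$, $\lambda_t$, $I_{t,i}$ and $I_{t,i}r_{t,i}$.

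Let $Y=\sum_t(1-s_t)$ be the total amount of rationing.

**Lemma 4.1 (Reduction).** *For any bidders, any adversary and any set $A$ of $m$ arms, the regret of Market against $A$ is at most*

$$\sum_{i\in A}\operatorname{miss}_i+\sum_{i\notin A}\operatorname{cost}_i-m(\Lambda-1)\mathbf EY.$$

**Proof.** In either case of step 2, the learner's conditional expected reward is at least

$$\sum_is_tp_{t,i}r_{t,i}=\sum_ip_{t,i}d_{t,i}+m\lambda_t.$$

For each arm,

$$r_{t,i}-\lambda_t=d_{t,i}+(1-s_t)(r_{t,i}-\lambda_t)\le d_{t,i}-(1-s_t)(\Lambda-1).$$

Sum this over $i\in A$, subtract the learner's reward, and sum over $t$. ∎

### 4.2 The Market Regret Theorem

If a bidder's final clock were known in advance, Lemma 3.3 would bound its miss by about $c$. The clock depends on the price, so it is not known. We show instead that a bounded list of guesses, fixed in advance, always contains one that is accurate for nearly all arms of the comparator.

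**Theorem 4.2 (Market Regret).** *There is a constant $\Lambda$ such that Market with Bankroll bidders has regret at most $(2+5\varepsilon+o(1))mc$ against every oblivious adversary. Consequently,*

$$R_{\rm obl}\le(1+o(1))\sqrt{mKT/2}.$$

**Proof.** Fix the reward table and the comparator $A$. By Lemmas 3.2 and 4.1, and since $K\rho=m$, it suffices to prove

$$\frac1m\sum_{i\in A}\mathbf E\big[(X_{T,i}-W_{T,i})_+\mathbf 1(\tau_i>T)\big]\le(1+\varepsilon+o(1))c+(\Lambda-1)\mathbf EY. \tag{11}$$

The bound on $R_{\rm obl}$ then follows because $\varepsilon$ is arbitrary.

*The constants.* Let $\zeta=\varepsilon/(8L+\varepsilon)$. Every bidder starts at $z_0=\zeta e^{\eta w}\in[\zeta,2\zeta]$. Choose a positive integer $J\ge C_1$. By (6), choose $B'>B$ with $\mathbf{Pr}[N^*>(B'-B)c]\le1/J$. Set

$$Q=e^{1+LB'},\qquad\mu=\frac{\zeta e^{-J}}4,\qquad\Lambda=1+\frac{JQ}{8\mu}.$$

Neither $C_1$ nor (6) involves $\Lambda$, so these choices are not circular.

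*Step 1: a potential for a fixed guess.* Fix a bidder and a guess $G\ge0$ for its final clock. For $j=1,\dots,J$, let

$$D_j=z_0e^{-j},\qquad R_{t,j}=D_j+G-\sum_{n<t}h_n,$$

where the sum starts at $n=0$. Define

$$F_t=\sum_{j=1}^J\Big(\frac{D_j}{R_{t,j}}\Big)^{1/L}\exp\Big(-\frac{z_t}{R_{t,j}}\Big).$$

Let $\sigma$ be the first $t\ge0$ at which

$$t=\tau\wedge T,\quad\text{or}\quad X_t<-B'c,\quad\text{or}\quad\xi_t<\xi_0-J,\quad\text{or}\quad\sum_{n\le t}h_n>G.$$

Then $R_{t,j}\ge D_j$ for $t\le\sigma$. For $t<\sigma$, we have $h_t\le Q/(8T)$ and $z_t\ge\zeta e^{-J}$, so Lemma 3.3(b) applies.

Consider one summand $f(\xi,R)=(D_j/R)^{1/L}\exp(-e^\xi/R)$. Its partial derivatives up to third order are $O(1)$, uniformly over $\xi\in\mathbb R$ and $R\ge D_j$. With $y=e^\xi/R$,

$$f_\xi=-yf,\qquad f_{\xi\xi}=(y^2-y)f,\qquad f_R=(y-1/L)f/R.$$

In one round, $\xi$ moves by $\Delta$ and $R$ moves by $-h_t$. The Taylor remainder is $O(|\Delta|^3+|\Delta|h_t+h_t^2)$, which has conditional mean $o(1/T)$. By Lemma 3.3(b), the conditional mean change of $f$ is at most

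$$f\cdot\Big[-y\Big(\frac{h_t}{Lz_t}-\frac\nu2\Big)+(y^2-y)\frac\nu2-\Big(y-\frac1L\Big)\frac{h_t}R\Big]+o(1/T)=fy^2\Big(\frac\nu2-\frac{h_t}{z_t}\Big)+o(1/T).$$

This is at most $o(1/T)$, since $fy^2\le1$. The change also has conditional second moment $O(1/T)$.

Because $y^{1/L}e^{-y}\le1$, the initial value satisfies $F_0\le\sum_je^{-j/L}\le L$, whatever the guess. Writing $F^{(i)}(G)$ for the value $F_\sigma$ of bidder $i$, we obtain

$$F^{(i)}(G)\le L+o(1)+M_i(G), \tag{12}$$

where $M_i(G)$ is the sum of the centered increments of the stopped potential and $\mathbf EM_i(G)^2=O(1)$. Both estimates are uniform in $G$.

Given the past, the increment of $M_i(G)$ in round $t$ depends only on the bit $I_{t,i}$, so it is an affine function of that bit. Applying Lemma 2.1 in each round gives, for any fixed guesses $(G_i)_{i\in A}$,

$$\mathbf E\Big(\sum_{i\in A}M_i(G_i)\Big)^2=O(m). \tag{13}$$

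*Step 2: a short list of guesses.* Let $S_{t,i}=\sum_{n\le t}r_{n,i}$ and $P_t=\sum_{n\le t}s_n\lambda_n$. Then

$$|X_{t,i}-(S_{t,i}-P_t)|\le Y. \tag{14}$$

For $i\in A$, define the approximate clock

$$H_i=\frac1{8T}\sum_{t=0}^{T-1}\min\big\{e^{t/T-\eta(S_{t,i}-P_t)},\,Q\big\}.$$

Whatever the value of $P_t$, the $t$-th summand is nonincreasing when the arms are sorted by increasing $S_{t,i}$. These orderings are deterministic, because the adversary is oblivious. Hence $8H/Q$ always lies in a fixed set $\mathcal V$ of the kind in Lemma 2.2.

Apply that lemma with $\gamma=8\mu/(Q\sqrt J)$. It gives a deterministic set $\mathcal N$ of $O(1)$ nonnegative vectors that always contains some $H'$ with

$$\sum_{i\in A}(H_i-H'_i)^2\le m\mu^2/J.$$

Choose such an $H'$, and call arm $i$ *matched* if $|H_i-H'_i|\le\mu$. At most $m/J$ arms of $A$ are unmatched.

Put $G_i=H'_i+2\mu$. This vector of guesses is random, but it takes only $|\mathcal N|$ values. By (12) and (13),

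$$\mathbf E\,\frac1m\sum_{i\in A}F^{(i)}(G_i)\le L+o(1)+|\mathcal N|\cdot O(m^{-1/2})=L+o(1). \tag{15}$$

*Step 3: an accurate guess bounds the miss.* For an arm with $\tau_i>T$, put $\ell_i=\xi_0-\xi_{T,i}$. Suppose that

$$\ell_i^*\le J,\qquad N_i^*\le(B'-B)c,\qquad Q\eta Y\le8\mu,\qquad i\text{ is matched}. \tag{16}$$

Then $X_{t,i}\ge-B'c$ for all $t$, so $8Th_{t,i}\le Q$. The map $x\mapsto\min\{e^x,Q\}$ is $Q$-Lipschitz, so (14) puts $\sum_{t<T}h_{t,i}$ within $\mu$ of $H_i$. It follows that

$$0\le G_i-\sum_{t<T}h_{t,i}\le4\mu\le D_J.$$

Thus $\sigma=T$ for this guess, and $D_j\le R_{T,j}\le2D_j$. Since $\ell_i\le J$,

$$2^{1/L}F^{(i)}(G_i)\ge\sum_{j=1}^J\exp(-e^{j-\ell_i})\ge\sum_{1\le j\le\ell_i}(1-e^{j-\ell_i})\ge(\ell_i)_+-3.$$

Allowing for the failure of each condition in (16), we always have

$$\begin{aligned}(\ell_i)_+\mathbf 1(\tau_i>T)\le{}&2^{1/L}F^{(i)}(G_i)+3+\frac{(\ell_i^*)^2}J+J\,\mathbf 1\big(N_i^*>(B'-B)c\big)\\&+\frac{JQ\eta Y}{8\mu}+J\,\mathbf 1(i\text{ unmatched}).\end{aligned}$$

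Average over $A$, take expectations and use (15):

$$\frac1m\sum_{i\in A}\mathbf E\big[(\ell_i)_+\mathbf 1(\tau_i>T)\big]\le2^{1/L}L+6+o(1)+\eta(\Lambda-1)\mathbf EY.$$

Finally, the definition of $\xi$ gives

$$\eta(X_{T,i}-W_{T,i})\le1-\xi_{T,i}\le\ell_i+1+\ln(1+8L/\varepsilon).$$

Dividing by $\eta=L/c$ and using (4) proves (11). ∎

**Note.** The size of $\mathcal N$ does not depend on $T$. This is why (1) needs no upper bound on the horizon in terms of $m$ or $K$.

## 5 A Lower Bound

This section shows that the constant in Theorem 4.2 is optimal. The adversary hides about $m$ good arms and lets their advantage grow inversely with the time remaining. As the learner finds good arms, it has fewer slots left for searching. We relate the two effects by the data processing inequality, used as in [11].

**Theorem 5.1 (Oblivious Lower Bound).** *Under (1), $R_{\rm obl}\ge(1-o(1))\sqrt{mKT/2}$.*

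**Proof.** Fix a learner. Let $x_t=1-(t-1)/T$ and $T'=\lfloor(1-\varepsilon)T\rfloor$. Put

$$\delta_t=\frac{2c}{Tx_t}\quad(t\le T'),\qquad\delta_t=0\quad(t>T').$$

By (2), $\delta_t=o(1)$. Declare each arm *good* independently with probability $\rho$. Given these types, draw all rewards independently before play. They are Bernoulli with mean $1/2+\delta_t$ for good arms and $1/2$ for the others. It suffices to bound the regret averaged over this random table.

Define

$$a_t=\frac1K\sum_i\mathbf{Pr}[i\in A_t\mid i\text{ not good}],\qquad y_t=\frac1K\sum_i\mathbf{Pr}[i\notin A_t\mid i\text{ good}].$$

The expected number of good arms played in round $t$ is $m(1-y_t)$. Exactly $m$ arms are played, so

$$a_t=\frac{\rho\,y_t}{1-\rho}. \tag{17}$$

Compare the learner with an $m$-set containing as many good arms as possible. In expectation it has at least $m-\sqrt m$ of them. Since $\sum_t\delta_t=O(c)$, the average regret is at least

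$$\sum_t\delta_t(my_t-\sqrt m)=2mc\,(U-o(1)),\qquad\text{where }U=\frac1T\sum_{t\le T'}\frac{y_t}{x_t}. \tag{18}$$

We now bound $U$ from below. Write $\operatorname{kl}$ for the relative entropy between Bernoulli distributions, and fix an arm $i$ and a round $t\le T'$. Consider the joint law of the other arms' types, the learner's random seed, and the observations before round $t$. By the chain rule, the relative entropy of this law given that $i$ is not good, with respect to the law given that $i$ is good, equals

$$\sum_{n<t}\mathbf{Pr}[i\in A_n\mid i\text{ not good}]\,\operatorname{kl}\big(\tfrac12,\tfrac12+\delta_n\big).$$

Here $\operatorname{kl}(\frac12,\frac12+\delta_n)=(2+o(1))\delta_n^2$, and $2\rho\delta_n^2=1/(Tx_n^2)$.

Apply data processing to the event $\{i\in A_t\}$, and average over $i$ using the joint convexity of $\operatorname{kl}$. With (17), this gives

$$\operatorname{kl}(a_t,1-y_t)\le(1+o(1))Z_t,\qquad\text{where }Z_t=\frac1T\sum_{n<t}\frac{y_n}{x_n^2}\le\varepsilon^{-2}.$$

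The left side is at least $(1-a_t)\ln(1/y_t)$ minus the binary entropy of $a_t$. Since $a_t=o(1)$, we get $\ln(1/y_t)\le Z_t+o(1)$. Therefore

$$\frac{y_t}{x_t}\ge1+\ln\frac{y_t}{x_t}\ge1+\ln\frac1{x_t}-Z_t-o(1). \tag{19}$$

Exchanging the order of summation,

$$\frac1T\sum_{t\le T'}Z_t=\frac1T\sum_{n\le T'}\frac{y_n}{x_n^2}\cdot\frac{T'-n}T\le U.$$

Summing (19) over $t\le T'$ and dividing by $T$ now gives

$$2U\ge\int_\varepsilon^1\Big(1+\ln\frac1x\Big)dx-o(1)=2-2\varepsilon-\varepsilon\ln\frac1\varepsilon-o(1).$$

Substitute into (18) and let $\varepsilon\to0$. ∎

## 6 Analysis of Adaptive Adversaries

Step 2 of Theorem 4.2 used obliviousness. This section shows that the assumption is necessary and is worth exactly a factor of $\sqrt2$.

**Theorem 6.1 (Adaptive Regret).** *Under (1), $R_{\rm ad}=(1+o(1))\sqrt{mKT}$.*

**Proof.** For the upper bound, run Market with $\Lambda=1$ and Cautious bidders of initial wealth $w=\sqrt{\rho T}/2$. By Theorem 3.1 and Lemma 4.1, the regret is at most

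$$\frac{(1+5\varepsilon)mT}{4w}+Kw+O(m\sqrt T+K)=\Big(1+\frac{5\varepsilon}2+o(1)\Big)\sqrt{mKT}.$$

For the lower bound, again declare each arm good independently with probability $\rho$. The adversary tracks the posterior probability $x_i$ that arm $i$ is good, given the plays and observed rewards so far.

Let $n$ be the number of rounds remaining, including the current one. Call arm $i$ *live* while $n\ge\varepsilon T$ and $\varepsilon\rho\le x_i\le\rho/\varepsilon$. Put

$$\delta_i=\frac1{2\sqrt{nx_i}}$$

for live arms, and $\delta_i=0$ for the others. Rewards are conditionally independent Bernoulli variables, with mean $1/2+\delta_i$ if arm $i$ is good and $1/2-\delta_i$ otherwise. Note that $\delta_i=O(c/T)=o(1)$.

The posterior remains a product distribution. Each $x_i$ is a martingale with mean $\rho$ that changes only when arm $i$ is live and played. In particular, an arm that stops being live never becomes live again.

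Consider a live arm, drop the subscript, and let $\pi$ be its conditional probability of being played. If it is played, Bayes' rule changes $x$ by a mean-zero amount of size $(4+o(1))\delta x$. This multiplies $\sqrt x$ by $1-(2+o(1))\delta^2$ in expectation. So the expected decrease of $\sqrt{nx}$ during the round is

$$(1+o(1))\sqrt{nx}\,\Big(\frac1{2n}+2\pi\delta^2\Big)=(1+o(1))(x+\pi)\delta.$$

In the same round, the conditional mean of

$$\big(\mathbf 1(i\text{ good})-\mathbf 1(i\in A_t)\big)\big(r_{t,i}-\tfrac12\big) \tag{20}$$

is $x\delta+\pi(1-2x)\delta=(1+o(1))(x+\pi)\delta$. Hence the expected sum of (20) over all rounds is $1+o(1)$ times the expected decrease of $\sqrt{nx}$ while the arm is live.

Initially $\sqrt{nx}=\sqrt{\rho T}$. When the arm stops being live, the three ways of stopping give

$$\sqrt{nx}\le\sqrt{\varepsilon Tx}+\sqrt{\varepsilon\rho T}+x\sqrt{\varepsilon T/\rho}.$$

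Since $\mathbf Ex=\rho$, the right side has mean at most $3\sqrt{\varepsilon\rho T}$. The expected sum of (20) over all rounds and arms is therefore at least $(1-3\sqrt\varepsilon-o(1))\sqrt{mKT}$.

Turn the good set into an $m$-set by adding or removing arms, by a rule that depends only on the types. This changes at most $\sqrt m$ arms in expectation, so it changes the expected sum by $O(c\sqrt m)=o(mc)$. Both sets now have size $m$, so the terms $1/2$ cancel.

Some fixed assignment of types does at least as well as this average. With that assignment, the adversary is a valid adaptive adversary and the comparator is a fixed set. Letting $\varepsilon\to0$ in both bounds completes the proof. ∎

## 7 Discussion

Under (1), the minimax regret of bandits with multiple plays is asymptotically $\sqrt{mKT/2}$ against oblivious adversaries (Theorems 4.2 and 5.1) and $\sqrt{mKT}$ against adaptive ones (Theorem 6.1). The oblivious bound has two equal parts. One is the income paid to all $K$ bidders, and the other is the reward missed on the $m$ arms of the comparator.

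The results are asymptotic. The constants $\Lambda$ and $|\mathcal N|$ grow very quickly as $\varepsilon$ decreases, and we make no claim about small instances.

Two regimes remain open. When $m/K$ stays bounded away from zero, terms of order $m\sqrt T$ are no longer negligible. When $m$ is bounded, which includes the classical case $m=1$, the averaging in (15) is unavailable and the comparator in Section 5 no longer concentrates. Our arguments do not determine the oblivious constant in either regime.
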